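# MATCHING UPPER AND LOWER DEVIATION BOUNDS FOR PRODUCT MEASURES AND EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

We attach to an arbitrary product measure a random distance, in which the coordinates of a sample can be exchanged for independent copies at explicit prices. It satisfies an inequality which contains Talagrand's convex distance inequality. It also satisfies a dimension-free converse, once a small proportion of the coordinates is resampled. For the supremum of any family of sums of independent variables, all centered or all nonnegative, this determines the log-Laplace transform on the positive half-line, up to a factor 6 in its argument, by an expected supremum of sums over the same index set. The upper bound is an identity for a single sum. We derive upper and lower bounds for the right tail, and we determine the moments of order $p\ge2$ of the norm of a centered sum within a factor 18. No boundedness or regularity of the summands is assumed.

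*AMS subject classifications.* Primary 60E15; secondary 60F10, 60B11.

*Key words and phrases.* Concentration of measure, empirical processes, lower bounds, moment inequalities.

## 1. Introduction

Let $Z$ be the supremum of a bounded centered Gaussian process with maximal variance $\sigma^2$. For every $\lambda>0$,

$$\max\Big(\lambda\mathbb E[Z],\frac{\lambda^2\sigma^2}{2}\Big)\le\log\mathbb E\big[e^{\lambda Z}\big]\le\lambda\mathbb E[Z]+\frac{\lambda^2\sigma^2}{2}.\tag{1}$$

The Gaussian concentration inequality is therefore accurate for each process, and not only for the worst one. The reason is that a single metric governs both directions. A set of probability $e^{-x}$ lies within Euclidean distance of order $\sqrt x$ from a typical point. Conversely, by the Cameron–Martin formula, a translation of length $\sqrt x$ has an entropy cost of order $x$. The same two facts give matching bounds for vector-valued Gaussian chaoses (see [2]).

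Talagrand [20, 21] extended the first fact to general product measures. Our purpose is to extend both of them, with one notion of distance.

**1.1. *Talagrand's inequality and its accuracy.*** With the constants of Massart ([17], Theorem 4), Talagrand's inequality for empirical processes takes the following form.

**THEOREM 1** (Talagrand [21], Massart [17]). *Let $X_1,\dots,X_n$ be independent centered random vectors in $[-b,b]^N$. Set $Z=\max_{t\le N}|\sum_iX_{i,t}|$ and $\sigma^2=\max_{t\le N}\sum_i\operatorname{Var}(X_{i,t})$. For all positive $\varepsilon$ and $x$,*

$$\mathbb P\big[Z\ge(1+\varepsilon)\mathbb E[Z]+\sigma\sqrt{8x}+(2.5+32/\varepsilon)bx\big]\le e^{-x}.$$

Bousquet [7] and Klein and Rio [11] give the optimal constant in the variance term, and unbounded summands are treated in [6] and [1]. All these bounds depend on a few parameters, and such parameters do not determine the tail.

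For instance, draw $n$ independent points, each of which falls with probability $m/n$ at a uniform position in a very large finite set $E$. The number $S$ of points in $E$ is the largest number of points in a subset of $E$ of size $n$. With subsets of size $2m$, the supremum becomes $\min(S,2m)$. If $1\ll m\ll n$, the two suprema have nearly the same mean, and every individual sum vanishes with high probability. Yet the first has a Poisson-type tail, while the second never exceeds $2m$.

Matching upper and lower bounds are known for real-valued sums, by work of Latała [13] and of Hitczenko and Montgomery-Smith [10]. They are also known for series with fixed vector coefficients and scalar multipliers which are random signs [8], have log-concave tails [12] or have regularly growing moments [14]. We know of no such result for general independent vectors.

Massart [17] asked whether suprema obey the one-dimensional inequalities with unchanged constants, when the variance is replaced by $\mathbb E[\max_t\sum_iX_{i,t}^2]$. This quantity is obtained by putting the maximum inside the expectation. We apply the same operation to the whole log-Laplace transform, and study the following question.

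> Is there an expected supremum of sums which bounds $\log\mathbb E[e^{\lambda Z}]$, is equal to it for a single sum, and is of the right order for every family of sums?

**1.2. *Prices on a product space.*** Let $(\Omega,P)=\prod_{i=1}^n(\Omega_i,P_i)$ be a product probability space. For each $i$, let $X_i^0,X_i^1,\dots$ be independent with law $P_i$, and let $\Gamma_{i,0}<\Gamma_{i,1}<\cdots$ be the points of a Poisson process of unit rate on $(0,\infty)$. All these sequences are independent. The *price* of the copy $X_i^k$ is

$$\pi_{i,k}=\log(\Gamma_{i,k}/\Gamma_{i,0}).$$

For $\mathbf k\in\{0,1,\dots\}^n$, we write

$$X^{\mathbf k}=(X_1^{k_1},\dots,X_n^{k_n}),\qquad\pi(\mathbf k)=\sum_{i=1}^n\pi_{i,k_i}.$$

The original sample $X=X^{\mathbf 0}$ has price zero. For a nonnegative function $g$ and a subset $A$ of $\Omega$, define the random variables

$$g^*=\sup_{\mathbf k}e^{-\pi(\mathbf k)}g(X^{\mathbf k}),\qquad d(A)=\inf\{\pi(\mathbf k):X^{\mathbf k}\in A\}.$$

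Finally, let $T_\varepsilon g(x)=\mathbb E[g(\tilde x)]$, where the coordinates of $\tilde x$ are independent, and $\tilde x_i$ equals $x_i$ with probability $1/(1+\varepsilon)$ and is drawn from $P_i$ otherwise.

**THEOREM 2.** *Let $g:\Omega\to[0,\infty]$ be measurable.*

(i) *If $E_P[g]>0$, then for $0<s<1$,*

$$\mathbb E\big[(g^*)^{-s}\big]\le\big(E_P[g^{1-s}]\big)^{-s/(1-s)},\tag{2}$$

*and consequently*

$$\log E_P[g]\le\mathbb E[\log g^*].\tag{3}$$

(ii) *For $0<\varepsilon\le2$,*

$$\mathbb E\Big[\sup_{\mathbf k}e^{-2\pi(\mathbf k)/\varepsilon}\,T_\varepsilon g(X^{\mathbf k})\Big]\le\big(E_P[g^2]\big)^{1/2}.\tag{4}$$

Since $\mathbb 1_A^*=e^{-d(A)}$, part (i) gives, for a measurable set $A$ of positive probability,

$$P(A)\,\mathbb E\big[e^{d(A)/2}\big]\le1\qquad\text{and}\qquad P(A)\le e^{-\mathbb E[d(A)]}.\tag{5}$$

Part (ii) and Jensen's inequality give the converse: for measurable $A,B$ and $c>0$,

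$$T_\varepsilon\mathbb 1_B\ge c\ \text{ on }A\quad\Longrightarrow\quad P(B)\ge c^2e^{-4\mathbb E[d(A)]/\varepsilon}.\tag{6}$$

Thus an event which withstands a little resampling is rare precisely when it is expensive to reach. The first inequality in (5) implies Talagrand's convex distance inequality with its usual constant (see Remark 1). The convex distance itself cannot satisfy (6), since it is at most 1 when $n=1$.

Inequality (3) is not new in substance. On finite spaces it is the Gumbel perturbation bound of Hazan and Jaakkola [9], written here with the Poisson construction of [16]. On the discrete cube it appears in Barvinok and Samorodnitsky [5] and, as a transportation inequality, in Augeri [3]. Exponential versions for unnormalized perturbations are given in [4], and (2) has the form of Maurey's property $(\tau)$ [18].

Our main contribution is (4), which plays the part of Wang's dimension-free Harnack inequality [22] in Gaussian space. Its proof uses two replicas, as in the second moment proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik [19].

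**1.3. *Consequences for suprema.*** Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^N$, and set

$$\zeta(x)=\max_{t\le N}\sum_{i=1}^nx_{i,t},\qquad Z=\zeta(X),\qquad\Lambda(\lambda)=\log\mathbb E\big[e^{\lambda Z}\big].$$

Absolute values are covered by doubling $N$. We introduce

$$\Psi(\lambda)=\mathbb E\Big[\max_{t\le N}\sum_{i=1}^n\sup_{k\ge0}\big(\lambda X_{i,t}^k-\pi_{i,k}\big)\Big],\qquad I(z)=\mathbb E\big[d(\{\zeta>z\})\big].$$

Like $\mathbb E[Z]$, the quantity $\Psi(\lambda)$ is the expected maximum of a sum of $n$ independent vectors with $N$ coordinates. The number $I(z)$ is the expected price of raising the supremum above $z$. Infinite values are allowed throughout.

**THEOREM 3.** *Let $\lambda>0$ and $z\in\mathbb R$.*

(i) *One has $\Lambda(\lambda)\le\Psi(\lambda)$, with equality if $N=1$, and*

$$\mathbb P[Z>z]\le e^{-I(z)}.\tag{7}$$

(ii) *Assume that the $X_{i,t}$ are all centered or all nonnegative. For $0<\varepsilon\le2$ and $\mu=4(1+1/\varepsilon)\lambda$,*

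$$\frac{\Psi(\lambda)}{\lambda}\le(1+\varepsilon)\frac{\Lambda(\mu)}{\mu}.\tag{8}$$

*In particular,*

$$\Lambda(\lambda)\le\Psi(\lambda)\le\tfrac12\Lambda(6\lambda).\tag{9}$$

(iii) *Let $\delta=0$ if the $X_{i,t}$ are all symmetric or all nonnegative. Otherwise assume that they are centered and square integrable, and let $\delta=\sigma$, with $\sigma$ as in Theorem 1. If $1/\varepsilon$ is a positive integer, then*

$$\mathbb P\Big[Z>\frac z{1+\varepsilon}-\delta\Big]\ge\frac{\varepsilon^2}{16}\,e^{-4I(z)/\varepsilon}.\tag{10}$$

This answers the question of Section 1.1. When exponential moments are infinite, one can use the next result, in which the same exponent $p$ appears on both sides.

**THEOREM 4.** *Let $X_1,\dots,X_n$ be independent and centered, and let $Z=\max_{t\le N}|\sum_iX_{i,t}|$. For every $p\ge2$,*

$$\|Z\|_p\le\mathbb E\Big[\sup_{\mathbf k}e^{-\pi(\mathbf k)/p}\max_{t\le N}\Big|\sum_{i=1}^nX_{i,t}^{k_i}\Big|\Big]\le18\|Z\|_p.\tag{11}$$

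No constant depends on $n$ or $N$. By monotone convergence, the results extend to countable classes of functions, with $X_{i,t}=f_t(\xi_i)$, and hence to norms in separable Banach spaces.

These theorems reduce the right tail to an expectation. In applications that expectation has to be estimated, just as $\mathbb E[Z]$ does in Theorem 1. Because of the factor $1+\varepsilon$, they do not determine fluctuations which are negligible compared with $\mathbb E[Z]$. Nor do they decide Massart's question for his particular variance factor.

Theorem 2 is proved in Section 2. Section 3 contains the proofs of Theorems 3 and 4 and an extension to polynomials. In Section 4 we give a formula with deterministic prices, which shows what must be added to (1) outside the Gaussian case.

## 2. Inequalities for product measures

Set $u_{i,k}=e^{\pi_{i,k}}-1$. Given $\Gamma_{i,0}=\gamma$, the points $(u_{i,k})_{k\ge1}$ form a Poisson process of rate $\gamma$. Since $\Gamma_{i,0}$ is standard exponential, so is $\pi_{i,1}$. Moreover, for every nonnegative measurable $w$,

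$$\mathbb E\Big[\sum_{k\ge1}w(u_{i,k})\Big]=\int_0^\infty w(u)\,du.\tag{12}$$

**2.1. *The direct inequality.*** For one coordinate, the law of $g^*$ can be computed.

**LEMMA 5.** *Let $n=1$, $F(y)=P(g\le y)$ and $G(y)=E_P[\max(g,y)]$. For $y>0$,*

$$\mathbb P[g^*\le y]=\frac{yF(y)}{G(y)}.\tag{13}$$

*If $E_P[g]>0$, then (2) holds and (3) is an equality.*

PROOF. Given $\Gamma_{1,0}=\gamma$, the number of $k\ge1$ such that $g(X_1^k)>y(1+u_{1,k})$ is Poisson with mean $\gamma E_P[(g/y-1)_+]$. Integrating in $\gamma$ gives

$$\mathbb P[g^*\le y]=\frac{F(y)}{1+E_P[(g/y-1)_+]},$$

which is (13).

If $E_P[g]=\infty$, then $g^*=\infty$ almost surely and there is nothing more to prove. Otherwise, let $r=1-s$ and $H(y)=E_P[\max(g,y)^r]$. The function $H$ is locally absolutely continuous, $H'(y)=ry^{-s}F(y)$ almost everywhere, and $G\ge H^{1/r}$. Hence

$$\mathbb E\big[(g^*)^{-s}\big]=s\int_0^\infty\frac{y^{-s}F(y)}{G(y)}\,dy\le\frac sr\int_0^\infty\frac{H'(y)}{H(y)^{1/r}}\,dy=H(0)^{-s/r},$$

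which is (2). Finally, $G'=F$ almost everywhere and $G(y)/y\to1$ at infinity, so that

$$\mathbb E[\log g^*]=\int_1^\infty\Big(\frac1y-\frac{G'(y)}{G(y)}\Big)dy-\int_0^1\frac{G'(y)}{G(y)}\,dy=\log G(0).\qquad\square$$

PROOF OF THEOREM 2(i). We prove (2) by induction on $n$, with the convention that it is trivial when $g=0$ almost surely. Let $h(x_1)$ be the $L^{1-s}$ quasi-norm of $g(x_1,\cdot)$. For each $k$, we have $g^*\ge e^{-\pi_{1,k}}g(X_1^k,\cdot)^*$, where the last star refers to the coordinates $2,\dots,n$. The induction hypothesis yields

$$\mathbb E\big[(g^*)^{-s}\,\big|\,(X_1^k,\pi_{1,k})_{k\ge0}\big]\le\inf_k\big(e^{-\pi_{1,k}}h(X_1^k)\big)^{-s}=(h^*)^{-s}.$$

Lemma 5, applied to $h$, now gives (2).

In particular, the negative part of $\log g^*$ is integrable. By Jensen's inequality, $\mathbb E[\log g^*]\ge(1-s)^{-1}\log E_P[g^{1-s}]$, and (3) follows as $s\to0$. $\square$

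The following variant will be used in Section 4.

**PROPOSITION 6.** *Theorem 2(i) remains true when every $\pi_{i,k}$ is replaced by $\log(k\vee1)$.*

PROOF. For $n=1$, we now have

$$\mathbb P[g^*\le y]=F(y)\prod_{k\ge1}F(ky)\le F(y)\exp\Big(-\sum_{k\ge1}P(g>ky)\Big)\le F(y)e^{-E_P[(g/y-1)_+]}.$$

This is at most the right-hand side of (13), which is all that the proof of (2) requires. $\square$

**2.2. *The converse inequality.*** We prove (4). By monotone convergence, we may assume that $g$ is bounded. Put $\theta=4/\varepsilon\ge2$ and $\eta=3/\theta$, and define

$$w(u)=1\quad\text{for }u\le\eta,\qquad w(u)=\frac1{(1+u)^\theta-1}\quad\text{for }u>\eta.$$

Since $(1+u)^\theta\ge(1+\theta u/2)^2$,

$$a:=\int_0^\infty w(u)\,du\le\frac3\theta+\frac1\theta\int_3^\infty\frac{dv}{v+v^2/4}=\frac{3+\log(7/3)}{\theta}\le\varepsilon.\tag{14}$$

Call a pair $(i,k)$ *cheap* if $k\ge1$ and $u_{i,k}\le\eta$. For each $i$, we permute the finitely many cheap prices uniformly at random, independently of everything else, and keep the same notation. The copies $(X_i^k)_k$ are exchangeable and independent of the prices, so this affects neither the left-hand side of (4) nor (12).

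Let $\mathcal G$ be the $\sigma$-field generated by all the copies, the set of cheap pairs and the prices of the other pairs. Given $\mathcal G$ and the $\Gamma_{i,0}$, the cheap $u_{i,k}$ are independent and uniform on $[0,\eta]$. The same is therefore true given $\mathcal G$ alone.

We expand $T_\varepsilon g$ around the original sample. For a multi-index $\mathbf l$, let $S(\mathbf l)=\{i:l_i\ne0\}$. Write $\mathbf l\preceq\mathbf k$ when $l_i\in\{0,k_i\}$ for all $i$, and set

$$\Delta_{\mathbf l}=\sum_{\mathbf j\preceq\mathbf l}(-1)^{|S(\mathbf l)|-|S(\mathbf j)|}\,T_\varepsilon g(X^{\mathbf j}),\qquad w_{\mathbf l}=\prod_{i\in S(\mathbf l)}w(u_{i,l_i}).$$

Both variables are $\mathcal G$-measurable, the second because $w$ is constant on $[0,\eta]$. By inclusion–exclusion,

$$T_\varepsilon g(X^{\mathbf k})=\sum_{\mathbf l\preceq\mathbf k}\Delta_{\mathbf l}.\tag{15}$$

**LEMMA 7.** *One has $\sum_{\mathbf l}\mathbb E[w_{\mathbf l}\Delta_{\mathbf l}^2]\le E_P[g^2]$.*

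PROOF. Let $g=\sum_Bg_B$ be the Hoeffding decomposition, in which $g_B$ depends only on the coordinates in $B$ and is centered in each of them. Then $T_\varepsilon g=\sum_B(1+\varepsilon)^{-|B|}g_B$.

Only the sets $B\supset S(\mathbf l)$ contribute to $\Delta_{\mathbf l}$. For such $B$ and for $\mathbf j\preceq\mathbf l$, distinct pairs $(B,\mathbf j)$ involve distinct sets of copies, so the variables $g_B(X^{\mathbf j})$ are orthogonal. Thus

$$\mathbb E[\Delta_{\mathbf l}^2]=2^{|S(\mathbf l)|}\sum_{B\supset S(\mathbf l)}(1+\varepsilon)^{-2|B|}E_P[g_B^2].$$

The weight $w_{\mathbf l}$ is independent of $\Delta_{\mathbf l}$. By (12), the sum of $\mathbb E[w_{\mathbf l}]$ over all $\mathbf l$ with $S(\mathbf l)=S$ is $a^{|S|}$. Consequently,

$$\sum_{\mathbf l}\mathbb E[w_{\mathbf l}\Delta_{\mathbf l}^2]=\sum_B\Big(\frac{1+2a}{(1+\varepsilon)^2}\Big)^{|B|}E_P[g_B^2],$$

and we conclude by (14). $\square$

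The next lemma controls an arbitrary way of choosing copies, even one which sees all the copies and all the prices.

**LEMMA 8.** *Let the multi-index $\mathbf K$ be any measurable function of the copies and the prices. Set*

$$q_{\mathbf l}=\mathbb E\big[e^{-\theta\pi(\mathbf K)/2}\mathbb 1_{\mathbf l\preceq\mathbf K}\,\big|\,\mathcal G\big].$$

*Then $\sum_{\mathbf l}\mathbb E[q_{\mathbf l}^2/w_{\mathbf l}]\le1$.*

PROOF. Let $u'$ be a conditionally independent copy of $u$ given $\mathcal G$, so that only the cheap prices are drawn again. Define $\pi'$ and $\mathbf K'$ from $u'$ and the same copies, and let $O=\{i:K_i=K_i'\ne0\}$. Summing over the $\mathbf l$ which satisfy both $\mathbf l\preceq\mathbf K$ and $\mathbf l\preceq\mathbf K'$, we get

$$\sum_{\mathbf l}\mathbb E\Big[\frac{q_{\mathbf l}^2}{w_{\mathbf l}}\Big]=\mathbb E\Big[e^{-\theta\pi(\mathbf K)/2}e^{-\theta\pi'(\mathbf K')/2}\prod_{i\in O}\Big(1+\frac1{w(u_{i,K_i})}\Big)\Big].\tag{16}$$

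If $i\in O$ and $(i,K_i)$ is not cheap, its factor in the product is $(1+u_{i,K_i})^\theta$. This is exactly cancelled by the contribution of $i$ to the two exponentials. If $i\in O$ and $(i,K_i)$ is cheap, its factor is 2, and we charge it to the replica which pays the higher price.

More precisely, let $C$ be the set of $i$ such that $(i,K_i)$ is cheap, and put

$$U=\prod_{i\in C}(1+u_{i,K_i})^{-\theta/2}\Big(1+\mathbb 1\{u'_{i,K_i}\le u_{i,K_i}\}\Big).$$

Define $U'$ by exchanging the two replicas. For $i\in O\cap C$, at least one of the two corresponding indicators equals 1. The variable under the expectation on the right of (16) is therefore at most $UU'$. Since $U$ and $U'$ have the same law, $\mathbb E[UU']\le\mathbb E[U^2]$.

Given $\mathcal G$ and $u$, the multi-index $\mathbf K$ is fixed, and the $u'_{i,K_i}$, $i\in C$, are independent and uniform on $[0,\eta]$. Hence

$$\mathbb E[U^2\,|\,\mathcal G,u]=\prod_{i\in C}\frac{1+3u_{i,K_i}/\eta}{(1+u_{i,K_i})^\theta}=\prod_{i\in C}\frac{1+\theta u_{i,K_i}}{(1+u_{i,K_i})^\theta}\le1.\qquad\square$$

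PROOF OF THEOREM 2(ii). By monotone convergence, it is enough to bound the maximum over $\mathbf k\in\{0,\dots,L\}^n$. Let $\mathbf K$ be the first maximizer in lexicographic order. By (15) and the Cauchy–Schwarz inequality,

$$\mathbb E\big[e^{-\theta\pi(\mathbf K)/2}T_\varepsilon g(X^{\mathbf K})\big]=\sum_{\mathbf l}\mathbb E[\Delta_{\mathbf l}q_{\mathbf l}]\le\Big(\sum_{\mathbf l}\mathbb E[w_{\mathbf l}\Delta_{\mathbf l}^2]\Big)^{1/2}\Big(\sum_{\mathbf l}\mathbb E\Big[\frac{q_{\mathbf l}^2}{w_{\mathbf l}}\Big]\Big)^{1/2}.$$

Lemmas 7 and 8 complete the proof. $\square$

**REMARK 1.** (i) Talagrand's convex distance $d_T(x,A)$ is the supremum, over unit vectors $\alpha\in\mathbb R_+^n$, of $\beta=\inf_{y\in A}\sum_i\alpha_i\mathbb 1_{x_i\ne y_i}$. Fix $\alpha$ and condition on $X=x$. If $X^{\mathbf k}\in A$, then $\sum_{i\in S(\mathbf k)}\alpha_i\ge\beta$, and so

$$\pi(\mathbf k)\ge\sum_{i\in S(\mathbf k)}\pi_{i,1}\ge\beta^2-\sum_{i=1}^n(\beta\alpha_i-\pi_{i,1})_+.$$

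The last sum has mean at most $\beta^2/2$. Hence $\mathbb E[d(A)\,|\,X]\ge d_T^2(X,A)/2$. By Jensen's inequality, (5) implies $P(A)\,\mathbb E[e^{d_T^2(X,A)/4}]\le1$, which is the convex distance inequality of [20].

(ii) The order $1/\varepsilon$ in (4) is optimal, so resampling cannot be omitted. Suppose that (4) holds with a constant $c$ in place of $2/\varepsilon$, where $n=1/\varepsilon$ is an integer. Let $P$ be uniform on $\{-1,1\}^n$, let $\chi(x)=\prod_ix_i$ and let $A=\{\chi=1\}$. Then

$$\mathbb P[d(A)>x]=\tfrac12\Big(\frac2{1+e^x}\Big)^n\le\tfrac12e^{-nx/2},$$

so that $\mathbb E[d(A)]\le\varepsilon$. Take $g=1+\beta\chi$ with $\beta=(1+\varepsilon)^{-n}\ge1/e$. We have $T_\varepsilon g=1+\beta^2$ on $A$ and $E_P[g^2]=1+\beta^2$. Thus $(1+\beta^2)e^{-c\varepsilon}\le(1+\beta^2)^{1/2}$, which forces $c\ge0.06/\varepsilon$.

## 3. Matching bounds for suprema

A supremum withstands resampling because the maximizing sum keeps, on average, a proportion $1/(1+\varepsilon)$ of its value. This is what makes (4) applicable.

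**3.1. *Laplace transforms and tails.***

PROOF OF THEOREM 3. Exchanging the maximum over $t$ and the supremum over $\mathbf k$ gives

$$\widehat\Psi(\lambda):=\log\,(e^{\lambda\zeta})^*=\max_{t\le N}\sum_{i=1}^n\sup_{k\ge0}\big(\lambda X_{i,t}^k-\pi_{i,k}\big).$$

Thus $\Lambda\le\Psi$ is (3) for $g=e^{\lambda\zeta}$. If $N=1$, equality follows by applying Lemma 5 to each term. Inequality (7) is a case of (5), and is trivial when $\mathbb P[Z>z]=0$.

To prove (ii), fix $x$ and an index $t$ which achieves $\zeta(x)$. In the sum $\sum_i\tilde x_{i,t}$, the retained terms have total mean $\zeta(x)/(1+\varepsilon)$, and the resampled terms are centered or nonnegative. By Jensen's inequality,

$$T_\varepsilon\big(e^{\mu\zeta/2}\big)\ge\exp\Big(\frac{\mu\zeta}{2(1+\varepsilon)}\Big)=e^{2\lambda\zeta/\varepsilon}.$$

Inequality (4) then yields

$$\mathbb E\big[\exp\big(2\widehat\Psi(\lambda)/\varepsilon\big)\big]\le e^{\Lambda(\mu)/2}.\tag{17}$$

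Hence $\Psi(\lambda)\le\varepsilon\Lambda(\mu)/4$, which is (8). The choice $\varepsilon=2$ gives (9).

To prove (iii), note first that $\mathbb P[\sum_{i\in J}X_{i,t}\ge-\delta]\ge1/2$ for all $J$ and $t$. This is clear for symmetric or nonnegative variables, and follows from Cantelli's inequality in the centered case.

Let $r=1/\varepsilon$, and suppose that $s:=\sum_ix_{i,t}>z$. Color the indices $1,\dots,n$ independently and uniformly with $r+1$ colors. The set $J$ of indices of the first color has the law of the set of resampled coordinates. The sum of the $x_{i,t}$ over some color is at most $s/(r+1)$. By symmetry,

$$\mathbb P\Big[\sum_{i\notin J}x_{i,t}\ge\frac s{1+\varepsilon}\Big]\ge\frac1{r+1}.$$

Therefore, with $B=\{\zeta>z/(1+\varepsilon)-\delta\}$, we have $T_\varepsilon\mathbb 1_B\ge1/(2r+2)\ge\varepsilon/4$ on $\{\zeta>z\}$. Inequality (10) follows from (6). $\square$

**REMARK 2.** (i) A single realization of $\widehat\Psi$ already locates $\Lambda$. Under the assumptions of Theorem 3(ii), and if $\Lambda(6\lambda)<\infty$, inequality (2) with $s=1/2$ and (17) with $\varepsilon=2$ give

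$$\mathbb P\Big[2\Lambda(\lambda/2)-2x\le\widehat\Psi(\lambda)\le\tfrac12\Lambda(6\lambda)+x\Big]\ge1-2e^{-x},\qquad x>0.$$

If $|X_{i,t}|\le b$, only the copies of price less than $2\lambda b$ enter $\widehat\Psi(\lambda)$. Their expected number is $ne^{2\lambda b}$.

(ii) Lower bounds for large deviations are usually obtained by changing the law of each coordinate. That method cannot replace (10). Let $\xi_1,\dots,\xi_n$ be independent and uniform on $\mathbb F_2^m$, and join two distinct points $x,y$ when $x\cdot y=1$. Let $Z$ be the maximum of $\sum_i\mathbb 1_C(\xi_i)$ over all cliques $C$. We fix $n$ and let $m\to\infty$.

Consider any product law whose relative entropy is at most $n^2$. Up to an error $o(1)$ in total variation, its marginals have densities bounded by $2^{m/4+1}$. For such marginals, the points are distinct with probability tending to 1. Moreover, every nonempty product of distinct signs $(-1)^{\xi_i\cdot\xi_j}$, $i<j$, has mean $O(2^{-m/4})$. To see this, condition on all the points except one pair which occurs in the product, and use the fact that the matrix $((-1)^{x\cdot y})$ has norm $2^{m/2}$.

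The graph induced on the sample therefore converges to the random graph $G(n,1/2)$, uniformly over these laws. Under each of them, $Z$ has mean $O(\log n)$. Under the original law, however, $\mathbb P[Z=n]\to2^{-n(n-1)/2}>e^{-n^2}$. It is thus essential that the copies be chosen jointly.

**3.2. *Moments.***

PROOF OF THEOREM 4. Let $|\cdot|$ denote the maximum norm on $\mathbb R^N$. Here $\zeta(x)=|\sum_ix_i|$, and we set

$$W_p=\sup_{\mathbf k}e^{-\pi(\mathbf k)/p}\zeta(X^{\mathbf k}).\tag{18}$$

We may assume that $Z$ is not almost surely zero. Since $(\zeta^p)^*=W_p^p$, inequality (3) gives $\log\|Z\|_p\le\mathbb E[\log W_p]\le\log\mathbb E[W_p]$.

For the other inequality, assume that $\|Z\|_p<\infty$. By Jensen's inequality, $T_2(\zeta^{p/2})\ge(\zeta/3)^{p/2}$. Applying (4) with $\varepsilon=2$, we obtain

$$\mathbb E[W_{p/2}]\le\|W_{p/2}\|_{p/2}\le3\|Z\|_p.\tag{19}$$

To pass from $W_{p/2}$ to $W_p$, we split a multi-index $\mathbf k$ into two cheaper ones. Let $j$ be the first index such that $\sum_{i\le j}\pi_{i,k_i}\ge\pi(\mathbf k)/2$. Let $\mathbf k'$ and $\mathbf k''$ agree with $\mathbf k$ for $i<j$ and for $i>j$, respectively, and vanish elsewhere. Both have price at most $\pi(\mathbf k)/2$, and

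$$\sum_iX_i^{k_i}=\sum_iX_i^{k_i'}+\sum_iX_i^{k_i''}-\sum_iX_i^0-X_j^0+X_j^{k_j}.$$

Therefore, with $M=\max_i|X_i^0|$ and $R=\sup_{i,k}e^{-\pi_{i,k}/p}|X_i^k|$,

$$W_p\le2W_{p/2}+Z+M+R.\tag{20}$$

Let $m=2^{1/p}\|M\|_p$, so that $\mathbb P[M\le m]\ge1/2$. By independence,

$$\mathbb E[M^p]\ge\sum_i\mathbb E\big[|X_i|^p\mathbb 1_{|X_i|>m}\big]\,\mathbb P\Big[\max_{l\ne i}|X_l|\le m\Big]\ge\frac12\sum_i\mathbb E\big[|X_i|^p\mathbb 1_{|X_i|>m}\big].$$

By (12), for $v>1$ the expected number of $k\ge0$ with $e^{\pi_{i,k}}<v$ equals $v$. A union bound then gives, for $y\ge m$,

$$\mathbb P[R>y]\le\sum_i\mathbb E\big[(|X_i|/y)^p\mathbb 1_{|X_i|>y}\big]\le(m/y)^p.$$

Hence $\mathbb E[R]\le mp/(p-1)\le2\sqrt2\,\|M\|_p$.

Finally, let $Y_i=X_i^0-X_i^1$. Lévy's inequality ([15], Proposition 2.3) states that $\mathbb P[\max_i|Y_i|>y]\le2\mathbb P[|\sum_iY_i|>y]$ for independent symmetric vectors. Together with Jensen's inequality, it yields

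$$\|M\|_p\le\big\|\max_i|Y_i|\big\|_p\le2\sqrt2\,\|Z\|_p.$$

By (19) and (20), $\mathbb E[W_p]\le(6+1+2\sqrt2+8)\|Z\|_p\le18\|Z\|_p$. $\square$

**3.3. *Polynomials.*** Theorem 2 does not require linearity. It applies in particular to suprema of $U$-statistics and to subgraph counts.

**COROLLARY 9.** *Let $D\ge1$, $\zeta=\max_{t\le N}|h_t|$ and $Z=\zeta(X)$, where $h_t=\sum_{|B|=D}h_{t,B}$ and each $h_{t,B}$ is an integrable function of the coordinates in $B$. Assume that these kernels are all nonnegative, or all centered in each of their variables. Define $W_p$ by (18) and $I(z)=\mathbb E[d(\{\zeta>z\})]$. For $p\ge1$,*

$$\|Z\|_p\le\mathbb E[W_p]\le e\,\|Z\|_{4Dp}.$$

*In the nonnegative case, for $z\ge0$ and $0<\varepsilon<1/(2D)$,*

$$\mathbb P[Z>z]\le e^{-I(z)},\qquad\mathbb P[Z>(1-2D\varepsilon)z]\ge\tfrac14e^{-4I(z)/\varepsilon}.$$

PROOF. The first inequality of each display follows from (3) or (5), as before. In both cases, $T_\varepsilon\zeta\ge(1+\varepsilon)^{-D}\zeta$ holds $P$-almost surely, hence almost surely at every $X^{\mathbf k}$. Inequality (4), with $\varepsilon=1/D$ and $g=\zeta^{2Dp}$, gives $\|W_p\|_{2Dp}\le e\|Z\|_{4Dp}$.

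Now let the kernels be nonnegative, and let $h_t(x)>z$. The terms of $h_t(x)$ which involve a resampled coordinate have total mean at most $D\varepsilon h_t(x)$. By Markov's inequality, $\zeta(\tilde x)>(1-2D\varepsilon)z$ with probability at least $1/2$. We conclude by (6). $\square$

## 4. A formula with deterministic prices

If one accepts a numerical factor in front of $\mathbb E[Z]$, the log-Laplace transform splits into three simpler terms. Let $X_1,\dots,X_n$ be independent and centered, let $Z=\max_{t\le N}|\sum_iX_{i,t}|$ and let $\Lambda(\lambda)=\log\mathbb E[e^{\lambda Z}]$. Write $Y_i=X_i-X_i'$, where $(X_i')$ is an independent copy of $(X_i)$, and let $Y_i^k$, $k\ge0$, be independent copies of $Y_i$. Define

$$V(\lambda)=\max_{t\le N}\sum_{i=1}^n\mathbb E\big[\min(\lambda^2Y_{i,t}^2,1)\big],$$

$$B(\lambda)=\mathbb E\Big[\max_{t\le N}\sum_{i=1}^n\sup_{k\ge1}\big(\lambda|Y_{i,t}^k|-\log(ek)\big)_+\Big].$$

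**THEOREM 10.** *For every $\lambda>0$,*

$$\Lambda(\lambda/12)\le\lambda\mathbb E[Z]+V(\lambda)+B(\lambda)\le\Lambda(7\lambda).\tag{21}$$

The first two terms correspond to those of (1). If $|X_{i,t}|\le b$, the third vanishes for $\lambda\le1/(2b)$, and (21) gives Theorem 1 with $\varepsilon=1$, up to numerical constants. In general, $B$ takes the place of the term $bx$.

The proof combines a truncation, as in [21] and [17], with Proposition 6 and two known results. The first is the contraction principle ([15], Theorem 4.12): applying a 1-Lipschitz function which vanishes at 0 to the coefficients of a family of Rademacher sums at most doubles their expected maximal absolute value. The second is Lemma 3.4 of [11], taken at the point $1/2$. It states that if $Z_1$ is a maximum of sums of independent centered variables in $[-1,1]$, with maximal variance $v$, then

$$\log\mathbb E\big[e^{Z_1/2}\big]\le\tfrac32\mathbb E[Z_1]+\tfrac12v.\tag{22}$$

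**4.1. *Proof of Theorem 10.*** Let $\widetilde Z=\max_t|\sum_iY_{i,t}|$, and let $\widetilde\Lambda$ be its log-Laplace transform. Jensen's inequality and the triangle inequality give $\Lambda\le\widetilde\Lambda\le2\Lambda$ and $\mathbb E[\widetilde Z]\le2\mathbb E[Z]$.

Let $\varphi$ be the projection of $\mathbb R$ onto $[-1,1]$. Then $\lambda\widetilde Z\le Z_1+Z_2$, where

$$Z_1=\max_t\Big|\sum_i\varphi(\lambda Y_{i,t})\Big|,\qquad Z_2=\max_t\sum_i(\lambda|Y_{i,t}|-1)_+.$$

The vectors $Y_i$ are symmetric and $\varphi$ is odd. The contraction principle therefore gives $\mathbb E[Z_1]\le4\lambda\mathbb E[Z]$, and (22) applies with $v=V(\lambda)$. By Proposition 6,

$$\log\mathbb E\big[e^{Z_2}\big]\le\mathbb E\Big[\max_t\sum_i\sup_{k\ge0}\big((\lambda|Y_{i,t}^k|-1)_+-\log(k\vee1)\big)\Big]\le2B(\lambda),$$

since the index $k=0$ and the indices $k\ge1$ each contribute at most $B(\lambda)$. Hölder's inequality now yields

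$$\Lambda(\lambda/3)\le\tfrac23\log\mathbb E\big[e^{Z_1/2}\big]+\tfrac13\log\mathbb E\big[e^{Z_2}\big]\le4\lambda\mathbb E[Z]+\tfrac13V(\lambda)+\tfrac23B(\lambda).$$

By convexity, $\Lambda(\lambda/12)\le\Lambda(\lambda/3)/4$. This proves the first inequality in (21).

For the second, take independent random signs $\epsilon_i$ and independent indices $\kappa_i\ge1$ with $\mathbb P[\kappa_i=k]=1/(k(k+1))$, all independent of the copies. The vectors $\epsilon_iY_i^{\kappa_i}$ have the same joint law as the $Y_i$. Conditioning on the copies, we get

$$\mathbb E\big[e^{2\lambda\widetilde Z}\big]\ge\mathbb E\Big[\max_t\prod_{i=1}^n\sum_{k\ge1}\frac{\cosh(2\lambda Y_{i,t}^k)}{k(k+1)}\Big].$$

Each factor is at least 1. Since $2k(k+1)\le(ek)^2$, it is also at least $\exp(2\lambda|Y_{i,t}^k|-2\log(ek))$ for every $k\ge1$. By Jensen's inequality, $2B(\lambda)\le\widetilde\Lambda(2\lambda)$.

Next, let $v_{i,t}=\mathbb E[\min(\lambda^2Y_{i,t}^2,1)]\in[0,1]$. We have

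$$\mathbb E[\cosh(2\lambda Y_{i,t})]\ge1+2v_{i,t}\ge e^{v_{i,t}},$$

so that $V(\lambda)\le\widetilde\Lambda(2\lambda)$. Since also $\lambda\mathbb E[Z]\le\Lambda(2\lambda)/2$, we obtain

$$\lambda\mathbb E[Z]+V(\lambda)+B(\lambda)\le\tfrac72\Lambda(2\lambda)\le\Lambda(7\lambda).\qquad\square$$
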